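# Can Vision Transformers Perform Convolution Without Positional Encoding?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Vision Transformer (ViT) can express any convolution when a positional encoding tells each patch where its neighbors are. We ask whether it can find the neighbors from content alone. For stationary Gaussian images with finite-range, nondegenerate correlations that are symmetric in the two axes, the answer has a sharp threshold. Let the image have $N$ patches of side $P$, and let $J$ be the mutual information of adjacent patches per pixel of common boundary. If $JP\ge(1+\varepsilon)\log N$, a three-block, two-head ViT of size $\mathrm{poly}(P)$ approximates any convolution of kernel size at most $2P+1$ on each interior patch, with high probability. If $JP\le(1-\varepsilon)\log N$ and $P$ exceeds a constant, every ViT of fixed depth whose dimensions and weights are at most $N^c$ is asymptotically no better than a predictor that sees a single patch. The obstruction is computational, since ViTs of polynomial size succeed down to half the threshold. The lower bound is unconditional and applies to multi-layer bidirectional softmax attention. It follows from a theorem for non-Gaussian images of finite range: if no pair of patches reveals its adjacency, deleting the neighbors of a patch almost never changes its output appreciably.

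## 1 Introduction

A Vision Transformer (Dosovitskiy et al., 2021) cuts an image into patches and lets them communicate through self-attention. Extending the pixel-level result of Cordonnier et al. (2020), Li et al. (2021) proved that nine heads on patches can express a convolution. The difficulty in their setting is that a kernel crosses patch boundaries. They overcome it by setting the query and key matrices to zero and letting a relative positional encoding point each head at one neighbor.

On worst-case inputs some positional signal is unavoidable, because attention alone commutes with permutations of the patches. Experiments suggest that typical images are different. Zhai et al. (2022) report 79.1% ImageNet accuracy for a ViT-B without positional encoding, against 81.8% with it. They also find that a ViT trained to predict patch positions from content develops local attention heads. This raises the following question:

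> *When can a ViT with no positional encoding perform convolution on a typical image?*

There are two possible obstacles. The unordered patches might not determine the image. Alternatively, they might determine it while attention is unable to extract it. Work on random jigsaw puzzles studies the first obstacle. We show that a small ViT meets the second one earlier, and we locate the point at which it does. Our contributions are as follows.

- For Gaussian images of finite range, we construct a three-block ViT of size $\mathrm{poly}(P)$ that performs convolution with high probability when $JP\ge(1+\varepsilon)\log N$ (Theorem 1).

- Our main result is a matching lower bound for deep networks. Below the threshold, a ViT of depth $L$ and size $M$ with $M^{L^4}\le N^c$ does not use the neighbors of a typical patch (Corollary 3). Here size bounds both dimensions and weights. The underlying result, Theorem 2, needs no Gaussian assumption and limits only norms and the number of heads.

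- We show that the lower bound concerns attention and not missing information. For $JP$ between $(\frac12+\varepsilon)\log N$ and $\log N$, a constant-depth ViT of size $N^{O(1)}$ performs the convolution with high probability (Proposition 4).

## 2 Preliminaries

Distances on $\mathbb Z^2$ are in the maximum norm, vector norms are Euclidean, and logarithms are natural. The letter $c$ denotes a positive constant that may change from line to line. Constants may depend on the fixed parameters of a statement, but not on $N$, $P$ or the network. All results are for sufficiently large $N$.

### 2.1 Convolutional layers

The image has $C$ channels and consists of $N=n^2$ patches $x_u\in\mathbb R^d$, where $d=P^2C$ and $u\in V=[n]^2$. A convolution is
$$\mathrm{Conv}(X)_z=\sum_{|\delta|\le (K-1)/2}W_\delta X_{z+\delta}.$$
We assume $K\le 2P+1$, fix the numbers of channels, and scale the kernel entries into $[-1,1]$. A patch is *interior* if its eight neighbors lie in $V$. For such a patch, $y_u$ denotes the output of the convolution on it.

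### 2.2 Vision Transformers

**Architecture.** A ViT of depth $L$ consists of an affine patch embedding, $L$ blocks and a linear readout at every token. Each block has a multi-head softmax self-attention sub-layer and a two-layer ReLU feed-forward network (FFN), both with residual connections. There is no positional encoding, mask or class token. We write $F(X)_u$ for the output at patch $u$.

The ViT has *size* at most $M$ if all its dimensions, its number of heads and the absolute values of its weights are at most $M$. By convention $M\ge\max\{d,\log N\}$. Our constructions use no layer normalization. The lower bound allows it, with stabilizing constant at least $1/M$.

**Regular networks.** We prove the lower bound for a larger class. States lie in Euclidean spaces of arbitrary dimension, and the initial state is any measurable function of the patch. Each layer, with its own maps, computes
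$$o_u^i=\sum_v \mathrm{softmax}_v\big(s_i(h_u,h_v)\big)\,V_i(h_v),\qquad h_u\leftarrow\Phi(h_u,o_u^1,o_u^2,\dots).$$
The output is the last state. The network is *$\Lambda$-regular* if each layer has at most $\Lambda$ heads, $\|V_i(h)\|\le\Lambda$ for all $h$, and $s_i,V_i,\Phi$ are $\Lambda$-Lipschitz in each argument. Such a network can be run on any subset of the patches.

### 2.3 Random images

**Local images.** A random image is *local* if $x_u=\Psi\big((\xi_{u+a})_{|a|\le1}\big)$ for a measurable map $\Psi$ and i.i.d. variables $(\xi_v)_{v\in\mathbb Z^2}$. Both may depend on $N$. Let $Q$ be the law of one patch.

**Gaussian images.** Let $X_z=\sum_k G_k\,g_{z-k}$, where the $g_z$ are i.i.d. standard Gaussian vectors and $(G_k)$ is a fixed matrix filter of finite support. We make three assumptions:

1. The spectral density is positive definite everywhere. Any amount of white sensor noise ensures this.
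2. The law of $X$ is invariant under exchanging the two axes.
3. The pixels are not all independent.

By the first assumption, the covariance of any set of pixels has its spectrum in a fixed interval $[a,b]\subset(0,\infty)$. Correlations vanish beyond some distance $\rho$. We always take $P\ge P_0$, for a constant $P_0$ depending on the filter. The image is then local, and sets of patches at distance at least 2 are independent. Define
$$J=\lim_{P\to\infty}\frac1P\,I(x_u;x_{u+e_1}).$$
Lemma 6 shows that the limit exists and that $0<J<\infty$.

## 3 Expressing convolution without positional encoding

### 3.1 A small ViT with large patches can express convolution

**Theorem 1.** *Fix a Gaussian image model and $\varepsilon>0$, and suppose $JP\ge(1+\varepsilon)\log N$. For every convolution there is a ViT with three blocks, two heads per block, width $9d+5$ and size $P^{O(1)}$ such that every interior patch $u$ satisfies*
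$$\Pr\big(\|F(X)_u-y_u\|\le e^{-cP}\big)\ge1-e^{-cP}.$$

**Proof sketch of Theorem 1.** Score a pair of patches by the log-likelihood ratio for the hypothesis that they are adjacent. The true neighbor scores about $JP$, and all other patches score at most about $\log N$. Up to a term that softmax ignores, the score is a bilinear form plus a quadratic function of the key, which the first FFN supplies. The second block copies the left and right neighbors into each token. The third block copies the resulting triples from above and below, and the readout applies the kernel. Appendix A.2 gives the proof.

**Remark on the whole image.** By a union bound, all interior patches are computed simultaneously with high probability once $P$ exceeds a sufficiently large multiple of $\log N$.

### 3.2 A small ViT with small patches cannot express convolution

Below the threshold, each side of a patch has polynomially many plausible partners. A deep network might still try to discard the false ones by checking that several matches fit together. We prove that it cannot do so for a typical patch.

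#### 3.2.1 The general setting

For $0<\gamma\le1$, call a local image *$\gamma$-ambiguous* if all $u\ne v$ and all measurable sets $E$ satisfy
$$\Pr\big((x_u,x_v)\in E\big)\le N^{1-\gamma}(Q\otimes Q)(E)+N^{-\gamma}.\tag{1}$$
This condition concerns pairs only. Larger groups of nearby patches may determine one another. Let $X\setminus H$ denote the input with the patches at positions $H$ removed.

**Theorem 2.** *For all $\gamma$ and $k$ there is $c>0$ with the following property. Let $X$ be a local, $\gamma$-ambiguous image. Let $F$ be a $\Lambda$-regular network of depth $L$, with $\Lambda\ge\log N$ and $\Lambda^{L^3}\le N^c$. Then for every $u\in V$ and every set $H\subset V\setminus\{u\}$ of at most $k$ positions,*
$$\Pr\big(\|F(X)_u-F(X\setminus H)_u\|>1/\Lambda\big)\le N^{-c}.$$

**Proof sketch of Theorem 2.** We first replace each softmax head by several heads that each select one token. We then show by induction over the layers that, for any small set of patches, with high probability no token depends on two of them.

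The induction step needs to know that an inserted patch has probability only about $1/N$ of mattering to a given query. Condition (1) multiplies this by at most $N^{1-\gamma}$ for a true neighbor, which leaves it small.

Symmetry does not give the $1/N$ bound, because an inserted patch differs from the real ones in having no neighbors. Instead, we use the switching lemma to show that queries are insensitive to *resampling* a small region, an operation that preserves the law of the image. The induction hypothesis says that the earlier layers treat an inserted patch in the same way as the center of a resampled region. The bound for resampling therefore transfers to insertion. Appendices A.3–A.5 give the proof.

**Remark on the assumptions.** The logits may be much larger than $\log N$, so a head may concentrate on one token, as it does in Theorem 1. The theorem also covers the random jigsaw puzzles of Mossel & Ross (2015) with at most $N^{1-\gamma}$ edge colors. Those puzzles already have a unique solution, with high probability, for $N^{1/2+\varepsilon}$ colors (Bordenave et al., 2016; Nenadov et al., 2016).

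#### 3.2.2 The Gaussian setting

Let $\zeta_u=y_u-\mathbb E[y_u\mid x_u]$ be the error of the best predictor that sees only the patch itself, and put $\sigma^2=\mathbb E\|\zeta_u\|^2$.

**Corollary 3.** *Fix a Gaussian image model and $\varepsilon>0$, and suppose $P\ge P_0$ and $JP\le(1-\varepsilon)\log N$. There is $c>0$ such that every ViT of depth $L$ and size $M$ with $M^{L^4}\le N^c$ satisfies, for every convolution, interior patch $u$ and $t\ge0$,*
$$\Pr\big(\|F(X)_u-y_u\|\le t\big)\le\Pr\big(\|\zeta_u\|\le t+1/\log N\big)+N^{-c},$$
$$\big(\mathbb E\|F(X)_u-y_u\|^2\big)^{1/2}\ge(1-N^{-c})\,\sigma-1/\log N.$$

The proof is in Appendix A.6. The hypothesis allows size $N^{c/L^4}$ at any fixed depth $L$. At polylogarithmic size it allows depth $(\log N)^{1/5}$.

**Remark on the size of the error.** Given $x_u$, the pixels outside $u$ have covariance at least $aI$. Hence $\sigma^2=\Omega(P)$ for every fixed kernel with a nonzero off-center entry. For the kernel that translates the image by $P$ pixels along an axis, $x_u$ explains only $O(P)$ of the variance of $y_u$. In that case $\sigma^2=(1-O(1/P))\,\mathbb E\|y_u\|^2$.

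### 3.3 A large ViT can express convolution with smaller patches

**Proposition 4.** *Fix a Gaussian image model and $\varepsilon>0$, and suppose $(\frac12+\varepsilon)\log N\le JP\le\log N$. For every convolution there is a ViT of constant depth and size $N^{O(1)}$ such that $\Pr(F(X)_u=y_u)\ge1-N^{-c}$ for every $u$ farther than a constant distance from the border.*

The network searches over windows of patches, following the method that Bordenave et al. (2016) introduced for noiseless puzzles. Appendix A.7 gives the proof.

**Discussion of the theoretical findings.** Fix a sufficiently large constant depth and a kernel with a nonzero off-center entry. Let $JP\sim\beta\log N$. Consider the least size needed to compute the convolution at a typical patch with vanishing error and failure probability. It is polylogarithmic in $N$ for $\beta>1$, and it is $N^{\Theta(1)}$ for $\frac12<\beta<1$. The threshold of a small ViT is thus set by the information in one pair of patches, and no constant number of further layers lowers it.

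**Limitations.** The results are asymptotic and assume dependence of finite range. They concern expressive power and do not address training or classification accuracy. The lower bound needs bounded norms and leaves logarithmic depth open. It also permits a vanishing fraction of the patches to find their neighbors.

## 4 Related Work and Discussions

### 4.1 Convolution and position in Vision Transformers

The constructions of Cordonnier et al. (2020) and Li et al. (2021) hold for every input and rely on relative positional encoding. Their lower bounds, where given, count heads in a single layer. Theorem 1 keeps the plan of Li et al., which is to gather nine patches and then apply a linear map, but it gathers by content. Empirical studies of ViTs without positional encoding include Zhai et al. (2022), Mannes (2026) and Liu et al. (2026).

For puzzles with independent, noiseless edge colors, the uniqueness threshold is known up to constant factors (Martinsson, 2017; Balister et al., 2017). The comparison of pairwise mutual information with $\log N$ appears in Gaussian database alignment (Dai et al., 2019), and Theorem 1 uses the same likelihood test. In database alignment that threshold is information-theoretic. Here it is not, by Proposition 4, so a different kind of lower bound is needed.

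### 4.2 Lower bounds for Transformers

Hahn (2020) applied restrictions to hard attention, and Hao et al. (2022) placed hard attention in $\mathrm{AC}^0$. Sanford et al. (2023) showed that a small single attention layer cannot detect a certain relation among triples, and conjectured the same for several layers. Multi-layer bounds have been obtained under conjectures on parallel computation (Sanford et al., 2024) and for causally masked models (Chen et al., 2024). Theorem 2 needs neither a conjecture nor a mask, but it assumes bounded norms.

Our proof uses the Gumbel-max identity, the switching lemma (Håstad, 1986) and the low sensitivity of shallow circuits (Linial et al., 1993). Tracking which planted elements each intermediate value depends on is an idea from Rossman's (2008) clique lower bound. There, a small structure is planted in an independent background. Here the whole input is planted, which is why Lemma 9 transfers a bound from resampling to insertion one layer at a time.

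## 5 Conclusion

On Gaussian images of finite range, a small ViT of fixed depth can dispense with positional encoding when $P$ is above $(\log N)/J$, and cannot when $P$ is below it. For patch sizes down to half of that value, the neighbors of a typical patch can still be identified, but attention needs polynomial size to do so. Whether logarithmic depth can replace polynomial size remains open.

## Appendix A: Omitted proofs of theoretical results

### A.1 Gaussian estimates

**Lemma 5.** *Let $\mu,\nu$ be centered Gaussian laws whose covariances have spectra in $[a,b]$. Put $D=\mathrm{KL}(\mu\|\nu)$ and $\mathcal L=\log(d\mu/d\nu)$. Then*
$$D\ge c\|\Sigma_\mu-\Sigma_\nu\|_F^2,\qquad \nu(\mathcal L\ge t)\le e^{-t},\qquad \mu(|\mathcal L-D|\ge t)\le2e^{-c\min\{t^2/D,\;t\}}.$$

**Proof.** The eigenvalues $\lambda_i$ of $\Sigma_\nu^{-1/2}\Sigma_\mu\Sigma_\nu^{-1/2}$ lie in $[a/b,b/a]$. Hence $D=\frac12\sum(\lambda_i-1-\log\lambda_i)\ge c\sum(\lambda_i-1)^2$, which gives the first claim. The second is Markov's inequality. Under $\mu$, the variable $\mathcal L-D$ has the law of $\frac12\sum(\lambda_i-1)(g_i^2-1)$ for independent standard Gaussians $g_i$. Bernstein's inequality gives the third claim. ∎

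For a finite set $A$ of positions, let $\mathrm{TC}(A)=\mathrm{KL}(\mathrm{law}(x_A)\|Q^{\otimes A})$, and let $e(A)$ count the pairs in $A$ that share a side.

For $e\in\{\pm e_1,\pm e_2\}$, the *$e$-strip* of a patch consists of the $\lfloor P/3\rfloor$ lines of pixels nearest to the side facing $e$, with $\rho$ pixels removed from both ends of each line.

**Lemma 6.** *The limit $J$ exists in $(0,\infty)$. For fixed $A$ we have $\mathrm{TC}(A)=JP\,e(A)+O(\sqrt P)$. The facing strips of two adjacent patches have mutual information $JP+O(\sqrt P)$.*

**Proof.** For a set $\Omega$ of pixels, possibly infinite, let $\Sigma_\Omega$ be its covariance operator. Let $\lambda_\Omega(z)$ be the trace of the diagonal block at $z$ of
$$\log\Sigma_\Omega=(\log b)I-\sum_{j\ge1}\frac1j(I-\Sigma_\Omega/b)^j.$$
The $j$-th term has norm at most $(1-a/b)^j$. Its block at $z$ depends only on the part of $\Omega$ within distance $j\rho$ of $z$. Changing $\Omega$ beyond distance $R$ from $z$ therefore changes $\lambda_\Omega(z)$ by $O(e^{-cR})$.

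Let $\Omega$ be the union of the patches in $A$. Then
$$2\,\mathrm{TC}(A)=\sum_{z\in\Omega}\big(\lambda_{\mathrm{patch}(z)}(z)-\lambda_\Omega(z)\big).$$
Take $R=P^{1/4}$. The pixels within $O(R)$ of a patch corner contribute $O(\sqrt P)$. Any other pixel contributes $O(e^{-cR})$, unless it lies at depth $j\le R$ from a shared side. In that case its term is, up to $O(e^{-cR})$, the difference between the values of $\lambda$ for a half-plane and for the whole plane. This difference is $O(e^{-cj})$ and depends only on $j$ and the orientation of the side.

Each shared side thus contributes a constant times $P$, plus $O(\sqrt P)$. By symmetry, the constant is the same in both directions. This proves the existence of $J$ and the formula for $\mathrm{TC}$. The same computation applies to two facing strips.

Finally, some displacement with nonzero horizontal component has nonzero covariance. It occurs $\Omega(P)$ times between $x_u$ and $x_{u+e_1}$, so Lemma 5 gives $J>0$. ∎

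### A.2 Proof of Theorem 1

Let $\mathcal L_e(x,x')$ be the log-likelihood ratio of adjacency against independence, evaluated on the $e$-strip of $x$ and the $(-e)$-strip of $x'$. Choose $\alpha>0$ with $(1-2\alpha)(1+\varepsilon)>1$.

For every $v\ne u+e$, including $v=u$, the relevant strips of $x_u$ and $x_v$ are more than $\rho$ apart and hence independent. Lemmas 5 and 6 show that
$$\mathcal L_e(x_u,x_{u+e})\ge(1-\alpha)JP,\qquad\max_{v\ne u+e}\mathcal L_e(x_u,x_v)\le(1-2\alpha)JP,\tag{2}$$
except with probability $e^{-cP}+Ne^{-(1-2\alpha)JP}$, which is exponentially small in $P$. We require (2) in both vertical directions at $u$, and in both horizontal directions at $u$ and $u\pm e_2$. We also require all pixel values to lie in $[-P,P]$. Since $\log N\le JP$, these conditions hold together with probability at least $1-e^{-cP}$.

Write $\mathcal L_e(x,x')=x^\top M_ex'+f_e(x')+f'_e(x)$, where $M_e$ and the quadratic form $f_e$ have bounded operator norm. Softmax ignores $f'_e$.

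The embedding stores $x_u$ and a constant coordinate. The first block has zero attention. Its FFN writes the four numbers $f_e(x_u)$, each with error at most 1. To do so, diagonalize $f_e$ and interpolate each square by a piecewise linear function with $P^{O(1)}$ pieces.

A dot-product head can now realize the score $(3/\alpha)\big(x_u^\top M_ex_v+f_e(x_v)\big)$ up to a bounded error. By (2), its total weight on patches other than $u+e$ is $O(Ne^{-3JP})\le e^{-JP}$.

The second block uses the two horizontal heads to copy $x_{u\pm e_1}$ into $2d$ new coordinates. The third block uses the two vertical heads to copy the triples stored at $u\pm e_2$ into $6d$ more. Both blocks have zero FFN. Token $u$ now holds its nine patches with error $P^{O(1)}e^{-JP}$. The vector $y_u$ is a linear function of these patches, the same for every $u$, and the readout applies it. ∎

### A.3 From softmax attention to selection

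Appendices A.3–A.5 prove Theorem 2. We may take $\Lambda$ to be an integer.

Give every position an independent *mark*, which is a finite vector of independent standard Gumbel variables, and include it in $\xi_u$. A *token* $t_u$ is the patch $x_u$ together with its mark. From now on $Q$ denotes the law of a token. Condition (1) still holds, by conditioning on the marks. Tokens at different positions are almost surely distinct.

A *selection network* with $q\ge1$ heads acts on a finite set $S$ of tokens as follows.

- At layer 0, the *record* of a token $j\in S$ is $j$ itself.
- Let $A_\ell(S)$ be the set of layer-$\ell$ records of the tokens in $S$. If $j$ has record $h$ at layer $\ell$, its record at layer $\ell+1$ is $(h,\theta_1,\dots,\theta_q)$. Here $\theta_i$ is the maximum of $A_\ell(S)$ in a total order $\preceq_{h,i}$ on all possible layer-$\ell$ records.

The orders are arbitrary, subject to measurability, and do not depend on $S$. A token outside $S$ has the record $\bot$. Every other record identifies its owner and contains at most $T=(q+1)^L$ tokens.

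**Lemma 7.** *There is a selection network with $q=\Lambda^{10L+9}$, and a function of its final records, with the following property. For any fixed list of at most $N$ patches, with probability at least $1-1/N$ over the marks, this function is within $1/(2\Lambda)$ of $F$ at every token.*

**Proof.** Replace each head by $m=\Lambda^{10L+8}$ selections. Each selection maximizes the score plus a previously unused Gumbel variable from the key's mark. Ties are broken by a fixed measurable order. Average the $m$ selected values and apply $\Phi$. By induction, the resulting states are functions of the records.

Given the earlier layers, the $m$ selections of one query are independent samples from its softmax distribution, by the Gumbel-max identity. Their average deviates from its mean by at most $\Lambda/\sqrt m$ in expectation. By the bounded differences inequality, the deviation exceeds $\delta=\Lambda^{-5L-2}$ with probability at most $e^{-\Lambda^2/8}$. Since $\Lambda\ge\log N$, a union bound over tokens, heads and layers costs at most $1/N$.

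Suppose that all states entering a layer have error at most $\epsilon$. The scores then have error at most $2\Lambda\epsilon$, and the softmax distributions have $\ell_1$ error at most $4\Lambda\epsilon$. Each head has error at most $5\Lambda^2\epsilon+\delta$. The next error $\epsilon'$ therefore satisfies $\epsilon'+\delta\le\Lambda^5(\epsilon+\delta)$. The final error is at most $\Lambda^{5L}\delta=\Lambda^{-2}$. ∎

**The induction hypothesis.** Write $\omega(\xi)=\{t_u:u\in V\}$, and let $t_\circ\sim Q$ be one further independent token. For $H\subset V$, put
$$B(H)=\{t_u:u\in V\setminus H\},\qquad Z(H)=\{t_u:u\in H\}\cup\{t_\circ\}.$$
We call the tokens of $Z(H)$ *optional*. Consider all inputs $B(H)\cup Y$ with $Y\subset Z(H)$. Let $\mathrm{Sep}_\ell(H)$ be the event that the layer-$\ell$ record of each token, as a function of $Y$, depends on the presence of at most one optional token. An optional token always depends on its own presence. Set
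$$\epsilon_\ell(k)=\max_{|H|\le k}\Pr\big(\mathrm{Sep}_\ell(H)\text{ fails}\big).$$
Clearly $\epsilon_0(k)=0$.

Fix $\ell<L$ and abbreviate $A=A_\ell$. The effect of inserting a token $x$ into $S$ is
$$\Delta_S(x)=A(S\cup\{x\})\,\triangle\,A(S).$$
On $\mathrm{Sep}_\ell(H)$, with $B=B(H)$, the sets $\Delta_B(y)$ of different optional tokens $y$ have disjoint sets of owners. Moreover, for $Y\subset Z(H)$ and $z\in Z(H)\setminus Y$,
$$A(B\cup Y)=A(B)\,\triangle\,\bigcup_{y\in Y}\Delta_B(y),\qquad\Delta_{B\cup Y}(z)=\Delta_B(z).\tag{3}$$

### A.4 An inserted token rarely matters to a given query

Let $\eta,\eta',\eta''$ be independent copies of the array $\xi$, independent of $t_\circ$, and put $\omega^*=\omega(\eta)$.

Let $U^+$ consist of $t_\circ$ and all tokens obtainable at positions of $V$ by taking each of the nine noise variables from any of the three arrays. Thus $|U^+|\le3^9N+1$. Define $U\subset U^+$ in the same way, using only $\eta$ and $\eta''$. Put $\mathcal F=\sigma(\eta,\eta'',t_\circ)$.

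A *test set* is a set of layer-$\ell$ records of one of two kinds:

1. all records owned by a given token;
2. the set $\bigcup_{i\le q}\{\theta:\theta\succeq_{h,i}\theta_i\}$, for given records $h,\theta_1,\dots,\theta_q$.

A test set is *over $U$* if the given token or records use only tokens of $U$, and similarly for $U^+$.

Partition $\mathbb Z^2$ into $3\times3$ *cells*. For a cell $w$, let $\omega^w$ be the image obtained from $\omega^*$ by replacing $\eta$ with $\eta'$ on $w$.

**Lemma 8.** *There is $s_0\le(O(T\log N))^{L+2}$ such that, with probability at least $1-8/N$, every test set $E$ over $U$ satisfies*
$$\sum_w\Pr\big(A(\omega^w)\cap E\ne A(\omega^*)\cap E\ \big|\ \mathcal F\big)\le s_0\big(1+|A(\omega^*)\cap E|\big).$$

**Proof.** We use the following form of Håstad's switching lemma (O'Donnell, 2014, §4.4). In a CNF of width $t$, leave each variable free independently with probability $1/(10t)$, and fix the others uniformly. The restricted function has decision-tree depth at least $D$ with probability at most $2^{-D}$.

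Generate $\eta,\eta'$ by drawing two copies of the noise in each cell and letting a uniform bit $b_w$ decide which copy belongs to $\eta$. Condition on everything except the bits. This fixes $U^+$, and flipping $b_w$ turns $\omega^*$ into $\omega^w$.

The number of records over $U^+$ in all layers is at most $n_0=(L+1)(3^9N+1)^T$. Choose an integer $t=O(T\log N)$ with $2^t\ge Nn_0$. Call a record *active* if it belongs to $A_i(\omega^*)$, where $i$ is its layer.

Activity at layer 0 depends on at most four bits. A record $(h,\theta_1,\dots,\theta_q)$ is active exactly when $h$ and all the $\theta_i$ are active and, for each $i$, every record above $\theta_i$ in $\preceq_{h,i}$ is inactive. This is a conjunction of activity indicators of the previous layer and their negations. If those indicators have decision trees of depth at most $t$, it is a CNF of width $t$.

Apply $\ell$ successive random restrictions. Except with probability $n_0 2^{-t}\le1/N$, all layer-$\ell$ indicators then have depth at most $t$.

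Let $E$ be a test set over $U^+$, and let $E'\subset E$ consist of $f$ records over $U^+$. The indicator of the event $A(\omega^*)\cap E=E'$ is again such a conjunction. There are at most $2n_0^{q+1+f}$ pairs $(E,E')$. After one more restriction, every such indicator has depth less than $D_f=(q+2+f)t$, except with probability
$$\sum_{f\ge0}2n_0^{q+1+f}\,2^{-D_f}\le1/N.$$

The combined restriction can be generated from uniform bits $b$ and an independent set of free variables of density $\pi=(10t)^{-\ell-1}$. Suppose that, at $b$, some $E$ with $|A(\omega^*)\cap E|=f$ has at least $2D_f/\pi$ bits whose flip changes this intersection. By Chebyshev's inequality, at least $D_f$ of these bits are free with probability at least $1/2$. The restricted indicator for $E'=A(\omega^*)\cap E$ then has sensitivity, and hence depth, at least $D_f$. Such points $b$ therefore have probability at most $4/N$.

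Finally, given $\mathcal F$, the events in the statement are independent across cells. Suppose their probabilities sum to more than $4D_f/\pi$ for some $E$ over $U$. Then at least $2D_f/\pi$ of them occur with conditional probability at least $1/2$. This situation consequently has probability at most $8/N$. Take $s_0=4(q+2)t(10t)^L$. ∎

Put $s=20s_0$.

**Lemma 9.** *There is a set $G$ of tokens, determined by $\eta$, with $\mathbb E\,Q(G^c)\le4\epsilon_\ell(25)$ and the following property. With probability at least $1-8/N$, every test set $E$ over $U$ satisfies*
$$Q\{x\in G:\Delta_{\omega^*}(x)\cap E\ne\emptyset\}\le\frac sN\big(1+|A(\omega^*)\cap E|\big).\tag{4}$$
*Consequently, for every $\lambda>0$,*
$$\Pr\big(|\Delta_{\omega^*}(t_\circ)|\ge\lambda\big)\le4\epsilon_\ell(25)+8/N+5s/\lambda.\tag{5}$$

**Proof.** Choose $w$ uniformly among the cells whose center lies in $V$. There are at least $N/10$ of them. Let $x$ be the token of $\omega^w$ at the center of $w$. It uses only $\eta'$, so it has law $Q$ and is independent of $(\mathcal F,w)$.

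Let $H_w$ be the set of at most 25 positions within distance 2 of the center. The images $\omega^*$ and $\omega^w$ have the same set $B_w$ of tokens outside $H_w$.

We use $\mathrm{Sep}_\ell(H_w)$ twice.

- Apply it to the image $\omega^*$ with $x$ as the extra token. By (3), $\Delta_{\omega^*}(x)=\Delta_{B_w}(x)$, and $A(\omega^*)$ agrees with $A(B_w)$ on this set.
- Apply it to the image $\omega^w$, in which $x$ is an optional token of the image itself. By (3), $A(\omega^w)$ agrees with $A(B_w\cup\{x\})$ on $\Delta_{B_w}(x)$.

Hence, except with probability $2\epsilon_\ell(25)$,
$$\Delta_{\omega^*}(x)\subset A(\omega^*)\,\triangle\,A(\omega^w).\tag{6}$$

Let $G$ be the set of $x$ for which (6) has probability at least $1/2$ given $(\eta,x)$. Markov's inequality gives the bound on $\mathbb E\,Q(G^c)$. The left side of (4) is at most twice the probability, given $\mathcal F$, that $A(\omega^w)\cap E\ne A(\omega^*)\cap E$ for the random cell $w$. Lemma 8 now gives (4).

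For (5), apply (4) to the records owned by each of the $N$ tokens of $\omega^*$. These $N$ inequalities define an event determined by $\eta$. Each owner contributes at most two records to $\Delta_{\omega^*}(x)$, and $x$ itself contributes one. On that event, $\int_G|\Delta_{\omega^*}(x)|\,dQ(x)\le1+4s\le 5s$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 2

**Lemma 10.** *For positive integers $k,r$ with $81k+r\le N$,*
$$\epsilon_{\ell+1}(k)\le O(k^2)\Big(\epsilon_\ell(169k)+\frac sr+(sqr)^2N^{-\gamma}\Big),$$
*where the implied constant is absolute.*

**Proof.** Fix $H$ with $|H|\le k$, and write $\epsilon=\epsilon_\ell(169k)$. Let $H^{(i)}$ be the set of positions of $V$ within distance $i$ of $H$. Then $|H^{(4)}|\le81k$ and $|H^{(6)}|\le169k$.

Realize the image as $\omega=\omega(\xi)$, where $\xi=\eta''$ at all sites within distance 3 of $H$ and $\xi=\eta$ elsewhere. For this image, put
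$$B=B(H^{(4)}),\qquad Z^+=Z(H^{(4)}),\qquad Z=Z(H),\qquad\Delta=\Delta_B.$$
The set $B$ is common to $\omega$ and $\omega^*$. The tokens of $Z$ are jointly independent of $\eta$.

*Step 1: the optional tokens change few records.* Let $B'=B(H^{(6)})$ and $y\in Z^+$. On $\mathrm{Sep}_\ell(H^{(6)})$, equation (3) gives $\Delta(y)=\Delta_{B'}(y)$ and $\Delta_{B'}(t_\circ)=\Delta_\omega(t_\circ)$. The token $y$ is independent of $B'$, so $(B',y)$ and $(B',t_\circ)$ have the same law.

Apply (5) with $\lambda=r/(82k)$, and sum over the at most $82k$ choices of $y$. Except with probability $O(k^2)(\epsilon+s/r)$,
$$\mathrm{Sep}_\ell(H^{(4)})\text{ holds}\qquad\text{and}\qquad\sum_{y\in Z^+}|\Delta(y)|<r.\tag{7}$$
The pair $(\omega^*,B)$ has the same law as $(\omega,B)$. So, with the same bound on the failure probability,
$$|A(\omega^*)\,\triangle\,A(B)|<r.\tag{8}$$

*Step 2: each query is rarely touched.* For a record $h$, let $\theta_i$ be the $r$-th largest element of $A(B)$ in $\preceq_{h,i}$. Let $E_h$ be the test set of the second kind defined by $h,\theta_1,\dots,\theta_q$. Say that a token $x$ *touches* $h$ if $\Delta(x)\cap E_h\ne\emptyset$. Define
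$$G'=\{x\in G:\Delta(x)=\Delta_{\omega^*}(x)\},\qquad D_h=\{x\in G':x\text{ touches }h\}.$$
The set $G'$ and the map $h\mapsto D_h$ are determined by $\eta$.

For $z\in Z$, the pair $(\eta,z)$ has the law of $(\eta,t_\circ)$. Lemma 9 and (3) therefore give
$$\Pr(z\notin G')\le5\epsilon.\tag{9}$$
On (8) we have $|A(\omega^*)\cap E_h|\le(q+1)r$. If the event of Lemma 9 also holds, then
$$Q(D_h)\le p:=\frac{s(q+2)r}{N}\qquad\text{for every record }h\text{ over }U.\tag{10}$$
This covers all records in $A(B)$, and all records in $\Delta(y)$ for $y\in Z^+$.

*Step 3: two optional tokens rarely meet.* We bound the probabilities of two events.

- (i) For some distinct $y\in Z^+$ and $z\in Z$, the token $z$ touches a record in $\Delta(y)$.
- (ii) Some distinct $y,z\in Z$ touch the same record of $A(B)$.

Consider the following sets of pairs of tokens, both determined by $\eta$:
$$\mathcal D_1=\big\{(y,z):|\Delta(y)|<r,\ z\in D_h\text{ for some }h\in\Delta(y)\text{ with }Q(D_h)\le p\big\},$$
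$$\mathcal D_2=\bigcup_{h\in A(B):\ Q(D_h)\le p}D_h\times D_h.$$
For each fixed $y$, the section of $\mathcal D_1$ has $Q$-measure at most $rp$. Also $(Q\otimes Q)(\mathcal D_2)\le Np^2$.

Take distinct $y\in Z^+$ and $z\in Z$. If both are image tokens and their distance is at most 2, they use only $\eta''$. The pair is then independent of $\eta$, and (1) applies conditionally on $\eta$. In every other case, $z$ is independent of $(\eta,y)$. Either way,
$$\Pr\big((y,z)\in\mathcal D_1\big)\le N^{1-\gamma}rp+N^{-\gamma}.$$
For distinct $y,z\in Z$ the pair is always independent of $\eta$, so
$$\Pr\big((y,z)\in\mathcal D_2\big)\le N^{2-\gamma}p^2+N^{-\gamma}.$$
Both bounds are $O\big((sqr)^2N^{-\gamma}\big)$.

When (7) and (10) hold and $Z\subset G'$, event (i) places a pair in $\mathcal D_1$, and event (ii) places a pair in $\mathcal D_2$. There are $O(k^2)$ pairs. Thus, outside an event of the probability claimed in the lemma, (7) holds and neither (i) nor (ii) occurs.

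*Step 4: these facts imply $\mathrm{Sep}_{\ell+1}(H)$.* Let $S=B\cup(Z^+\setminus Z)\cup Y$ with $Y\subset Z$. By (3) and (7), fewer than $r$ records of $A(B)$ are missing from $A(S)$. For every $h$ and every head, the selected record therefore lies in $E_h$. The next record of a token with record $h$ is thus determined by $h$ and $A(S)\cap E_h$. By (3), this intersection depends only on the optional tokens that touch $h$.

Now fix a token $j$. By $\mathrm{Sep}_\ell(H^{(4)})$, there are two cases.

- The layer-$\ell$ record of $j$ depends on no token of $Z^+$. It is then a fixed $h\in A(B)$. Since (ii) does not occur, at most one token of $Z$ touches $h$.
- The record depends on exactly one $y\in Z^+$. Its values other than $\bot$ then lie in $\Delta(y)$. Since (i) does not occur, no token of $Z\setminus\{y\}$ touches them.

In both cases, the layer-$(\ell+1)$ record of $j$ depends on at most one token of $Z$. ∎

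**Completion of the proof.** For the network of Lemma 7 we have $T=\Lambda^{O(L^2)}$, and hence $sq=\Lambda^{O(L^3)}$. If $c$ is small enough, then $sq\le N^{\gamma/8}$. With $r=\lceil N^{\gamma/4}\rceil$, Lemma 10 gives
$$\epsilon_{\ell+1}(k')\le O(k'^2)\big(\epsilon_\ell(169k')+N^{-\gamma/8}\big).$$
We need this only for $k'\le169^L(k+1)$, where the condition $81k'+r\le N$ holds. Iterating from $\epsilon_0=0$ yields
$$\epsilon_L(k+1)\le e^{O(L^2)}N^{-\gamma/8}\le N^{-\gamma/9}.$$
The last step uses $L^3\log\log N\le c\log N$.

On $\mathrm{Sep}_L(H\cup\{u\})$, the final record of $t_u$ depends on its own presence, and therefore on no other optional token. It is unchanged when $H$ is deleted. Applying Lemma 7 to $X$ and to $X\setminus H$, with the same marks, gives
$$\Pr\big(\|F(X)_u-F(X\setminus H)_u\|>1/\Lambda\big)\le N^{-\gamma/9}+2/N.\qquad∎$$

### A.6 Proof of Corollary 3

*The image is ambiguous.* Patches at distance at least 2 are independent. By Lemma 6, any other pair has mutual information at most $JP+O(\sqrt P)\le(1-3\varepsilon/4)\log N$. By Lemma 5, the density of the pair with respect to $Q\otimes Q$ exceeds $N^{1-\varepsilon/2}$ with probability at most $N^{-c}$. This gives (1) for some fixed $\gamma>0$.

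*The network is regular.* With probability at least $1-1/N$, all pixel values are at most $\log N$ in absolute value. Attention takes convex combinations of values, so all states and head outputs then have norm at most $M^{O(L)}$. Compose each argument of $s_i,V_i,\Phi$ with the projection onto a ball of this radius, and absorb the readout into the last layer. The result is a $\Lambda$-regular network $\tilde F$ with $\log N\le\Lambda\le M^{O(L)}$, and it agrees with $F$ on this event. Theorem 2 applies to $\tilde F$ when $c$ is small.

*The error.* Let $H$ consist of the positions at distance 1 or 2 from $u$, and put $Y=\|\tilde F(X\setminus H)_u-y_u\|$. Outside an event $\mathcal B$ of probability at most $\delta=N^{-c}$,
$$\|F(X)_u-y_u\|\ge Y-1/\log N.$$

The centered Gaussian vector $\zeta_u$ is independent of $X\setminus H$. Anderson's (1955) inequality states that translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. Hence $Y$ stochastically dominates $\|\zeta_u\|$, which proves the first claim.

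For the second claim, use $\mathbb E\|\zeta_u\|^4\le3\sigma^4$ to obtain
$$\mathbb E[Y^2\mathbf 1_{\mathcal B^c}]\ge\int_0^\infty\big(\Pr(\|\zeta_u\|^2>t)-\delta\big)_+\,dt\ge\sigma^2-\int_0^\infty\min\Big\{\frac{3\sigma^4}{t^2},\delta\Big\}\,dt=\big(1-2\sqrt{3\delta}\big)\sigma^2.$$
The triangle inequality in $L^2$ completes the proof, after decreasing $c$. ∎

### A.7 Proof of Proposition 4

*The test.* Choose an odd $m\ge3$ and $\alpha>0$ such that
$$(1-\alpha)(1+2\varepsilon)\frac m{m+1}>1.$$
Let $\mathcal W$ be the $m\times m$ window centered at 0. For an injection $\phi:\mathcal W\to\mathbb Z^2$, let $\nu_\phi$ be the law of $(x_{\phi(w)})_{w\in\mathcal W}$. All translations $\phi$ give the same law $\mu$. Call the other injections *false*.

Split $\phi(\mathcal W)$ into components by joining positions at distance 1, and let $\kappa$ be the number of components. Different components are independent. By stationarity, only $O(1)$ different laws $\nu_\phi$ occur.

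An array of patches *passes at level $\alpha$* if, for every false $\phi$,
$$\log\frac{d\mu}{d\nu_\phi}\ge(1-\alpha)\,\mathrm{KL}(\mu\|\nu_\phi).$$

*Two bounds on the divergence.* A false $\phi$ changes the displacement of some pair of positions that share a side. For this pair, $\Omega(P)$ covariance entries equal a fixed nonzero number under $\mu$ and vanish under $\nu_\phi$. Lemma 5 gives $\mathrm{KL}(\mu\|\nu_\phi)\ge cP$.

Next, the components induce a partition $\Pi$ of $\mathcal W$ into $\kappa$ parts. Suppose it cuts $f_1$ horizontal and $f_2$ vertical grid edges. The horizontal edges together with any one column form a spanning tree, which has at least $\kappa-1$ cut edges. Averaging over the columns gives $f_1+f_2/m\ge\kappa-1$. Likewise $f_2+f_1/m\ge\kappa-1$. Since $\nu_\phi$ is a product over $\Pi$, Lemma 6 gives
$$\mathrm{KL}(\mu\|\nu_\phi)\ge\mathrm{TC}(\mathcal W)-\sum_{S\in\Pi}\mathrm{TC}(S)\ge\frac{2m}{m+1}(\kappa-1)JP-O(\sqrt P).$$

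*Only the true window passes.* Fix $u$ with $u+\mathcal W\subset V$. By Lemma 5, the true window passes at level $\alpha/2$ with probability at least $1-e^{-cP}$. A false $\phi$ passes at level $\alpha$ with probability at most $e^{-(1-\alpha)\mathrm{KL}(\mu\|\nu_\phi)}$.

There are $O(N^{\kappa-1})$ injections into $V$ with $\phi(0)=u$ and $\kappa$ components. Use the first divergence bound for $\kappa=1$ and the second for $\kappa\ge2$. By the choice of $m$ and $\alpha$, the probability that any false window centered at $u$ passes at level $\alpha$ is at most $N^{-c}$.

*The network.* Divide $[-N,N]$ into $N^5$ equal bins. With probability $1-O(1/N)$, all pixel values lie in this interval, and the first coordinates of the patches fall in distinct bins at distance at least $N^{-7}$ from the endpoints. On this event, ReLU trapezoids compute the bin indicators exactly. For a bit $g$ and $|t|\le N$, the product is also exact:
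$$gt=\mathrm{ReLU}\big(t-N(1-g)\big)-\mathrm{ReLU}\big(-t-N(1-g)\big).$$

Each token writes its patch and an occupancy bit into the slot of its bin. One uniform attention head, scaled by $N$, then gives every token the whole table.

The remaining blocks use only their FFNs. For each of the at most $N^{5m^2}$ injective assignments of bins to $\mathcal W$, a subnetwork checks that all bins are occupied, that the central bin is the token's own, and that the array passes the test.

Each log-likelihood ratio is a quadratic polynomial, so $N^{O(1)}$ ReLUs approximate it within 1 on the range of the table. The thresholds for levels $\alpha/2$ and $\alpha$ differ by $\Omega(P)$. The subnetwork can therefore output exactly 1 on a valid array that passes at level $\alpha/2$, and exactly 0 on an array that is invalid or fails at level $\alpha$.

Multiply each array by this output and sum over the assignments. With probability at least $1-N^{-c}$, the result is exactly the true window, and the readout computes $y_u$ from it. The depth is constant, and all dimensions and weights are $N^{O(1)}$. ∎
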